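# The Exact Price of Inexact Ridge Regression in Principal Component Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu and Li reduced principal component projection (PCP), with relative gap $\gamma$ and error $\varepsilon$, to $O(\gamma^{-1}\log\frac1{\gamma\varepsilon})$ high-precision ridge regressions. We determine how far this reduction can be improved when precision is charged for. If one call of the ridge solver has relative error $\delta$, the worst-case number of calls and matrix-vector products is

$$\Theta\Big(\frac{\log(1/\varepsilon)}{\gamma}+\frac{\log(1/\gamma)\log^2(1/\varepsilon)}{\log(1/\delta)}\Big).$$

Thus the cost of precision is *added* to the Chebyshev degree, whereas previous reductions multiply the two. Analogous bounds hold for principal component regression (PCR).

The lower bound covers adaptive randomized algorithms with arbitrary ridge parameters, and rests on a determinant argument. The matching algorithm feeds the solver's errors back through a filter that cancels them.

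## 1 Introduction

Let $\mathbf A$ be a data matrix with $\|\mathbf A\|_2\le1$, and let $\lambda\in(0,1)$ be a threshold. Two basic ways of removing noise from data are the following.

> PCP: keep the part of a vector that lies along eigenvectors of $\mathbf A^\top\mathbf A$ with eigenvalue at least $\lambda$.
>
> PCR: solve least squares over the span of these eigenvectors.

Neither task requires finding the eigenvectors. Suppose that eigenvalues in $(1\pm\gamma)\lambda$ may be treated loosely. Frostig *et al.* [8] reduced both tasks to $\widetilde O(\gamma^{-2})$ ridge regressions. Allen-Zhu and Li [1] improved this to $\widetilde O(\gamma^{-1})$ with a stable Chebyshev recurrence.

### 1.1 Paying for Precision

The stability theorem of [1] requires every ridge regression to have error $\mathsf{poly}(\gamma\varepsilon)$. As Remark 1.4 there notes, this puts a further logarithm into the running time. The natural unit of work is a *crude* solve that gains a constant factor in accuracy, such as a few epochs of SVRG or one application of a preconditioner. In this unit the algorithm of [1] costs

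$$\boxed{\text{about }\gamma^{-1}\log^2(1/\gamma\varepsilon)\text{ crude solves.}}$$

For a single linear system such an overhead is avoidable, because a residual reveals earlier mistakes and they can be corrected. A projection has no comparable residual. We ask whether the overhead is necessary, and show that the optimal cost is

$$\boxed{\Theta\big(\gamma^{-1}\log(1/\varepsilon)+\log(1/\gamma)\log^2(1/\varepsilon)\big)\text{ crude solves.}}$$

*Remark* 1.1. For constant $\gamma$, the algorithm of [1] is therefore optimal, including its squared logarithm. Once $1/\gamma\ge\log(1/\gamma)\log(1/\varepsilon)$, the overhead disappears entirely: a solver with 50% error is as good as an exact one, up to a constant factor.

### 1.2 Our Results and Main Ideas

Write $L=\log(1/\varepsilon)$, and for a solver of relative error $\delta$ define

$$\mathsf Q(\gamma,\varepsilon,\delta)\stackrel{\rm def}=\frac L\gamma+L\log(1/\gamma)\cdot\frac{L}{\log(1/\delta)} .$$

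The first term is the *polynomial* degree of the sign function. The second is its *rational* (Zolotarev) degree times the cost of one accurate ridge regression. Theorem 7.1 solves PCP with $O(\mathsf Q)$ queries, for every $\lambda$ and without an eigengap. Theorem 7.2 shows that $\Omega(\mathsf Q)$ queries are needed when $\lambda$ is small, even with an eigengap.

**Main Challenges.** Each direction has its own obstacle.

- *Lower bound.* Polynomial degree accounts only for the first term. For the second, we add one data point with a private feature to a diagonal matrix. When this feature is zero, a $k\times k$ block of the projection is close to a Cauchy matrix, where $k=\Theta(L\log(1/\gamma))$. When the feature is large, the block nearly vanishes. Its determinant changes by a factor $e^{\Omega(kL)}$, and we show that each solver call accounts for a factor of at most $4/\delta$.

- *Upper bound.* We write the sign function as a mixture of resolvents, and obtain many resolvents as weighted averages of one trajectory. We then arrange that the solver's errors enter the trajectory through a filter that is exponentially small on these averages. Resolvents near the threshold need long trajectories but only narrow filters, and narrow filters are stable with a crude solver.

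*Remark* 1.2. Some restriction on $\lambda$ in the lower bound is natural. For constant $\lambda$, products with $\mathbf A$ alone solve PCP in $O(L/\gamma)$ steps, and a ridge solver is unnecessary.

### 1.3 Related Work

Musco, Musco and Sidford [12] showed that the Lanczos method also attains $\widetilde O(\gamma^{-1})$ calls, again at high precision. Jin and Sidford [11] use Zolotarev approximation and a new stochastic solver. Their running time is better in many regimes, but they sample rows of $\mathbf A$ and so leave the black-box model.

Fixed inner tolerances are known to suffice for one linear system [9]. For matrix functions, relaxation strategies [16, 18] loosen the tolerance as the outer iteration converges. Under geometric convergence this saves a constant factor. Osborn [13] illustrates the difficulty of correcting many shifted systems at once.

The optimal polynomial degree is due to Eremenko and Yuditskii [7]. The $L/\gamma$ term of our lower bound is its expected oracle version, and we include a proof for completeness. Our passage from randomized to linear algorithms adapts the rotation argument of Chewi *et al.* [3], in the form given by Shamir [15]; see also [6]. Those works treat exact products. We know of no earlier lower bound on the precision cost of PCP.

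Our recurrence is Popov's optimistic gradient method [14]. The tolerance of extragradient methods to relative errors goes back to Solodov and Svaiter [17]. Filtering errors out of a frequency band is the noise-shaping idea of Sigma-Delta quantization [5, 10]. The connection between Cauchy matrices and Zolotarev's problem is classical [2].

**Roadmap.**

- Section 2 collects preliminaries.
- Section 3 defines the query model and reduces algorithms to fixed linear recurrences.
- Section 4 proves the two lower bounds.
- Section 5 approximates $\operatorname{sgn}(x)$ by resolvents.
- Section 6 computes resolvents with a crude solver.
- Section 7 gives the algorithm and the main theorems.

## 2 Preliminaries

We write $\mathbf H=\mathbf A^\top\mathbf A$, and $\mathbf P_\lambda$ for the projection onto the eigenvectors of $\mathbf H$ with eigenvalue at least $\lambda$. The Euclidean norm is $\|\cdot\|$, and $\|y\|_{\mathbf B}^2=y^*\mathbf By$. Throughout, $\gamma,\varepsilon,\delta\in(0,1/2]$, implied constants are absolute, and arithmetic outside the solver is exact.

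### 2.1 Ridge Regression

**Definition 2.1.** *On input $\mu>0$ and $u$, a $\delta$-solver returns $y$ with*
$$\|y-y^*\|_{\mathbf H+\mu\mathbf I}\le\delta\|y^*\|_{\mathbf H+\mu\mathbf I},\qquad\text{where } y^*=(\mathbf H+\mu\mathbf I)^{-1}u .$$

This is the guarantee of the standard solvers [8, Lemma 2.1]. The solver need not be linear. Applying it repeatedly to the current residual multiplies the error by $\delta$ each time. Put

$$\mathbf K=\mathbf I+\mathbf H/\lambda,\qquad \mathbf S=\mathbf I-2\mathbf K^{-1}=(\mathbf H+\lambda\mathbf I)^{-1}(\mathbf H-\lambda\mathbf I).$$

Treating real and imaginary parts separately gives the following.

**Fact 2.2.** *For $\eta\in(0,1)$ and complex $u$, a routine $\mathtt{Solve}_\eta(u)$ returns $y$ with $\|y-\mathbf K^{-1}u\|_{\mathbf K}\le\eta\|\mathbf K^{-1}u\|_{\mathbf K}$. It uses $O\big(1+\frac{\log(1/\eta)}{\log(1/\delta)}\big)$ solver calls and products with $\mathbf A,\mathbf A^\top$.*

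### 2.2 Extrapolation of Rational Functions

For $0<a_0<a_1$, let $\mathcal H[a_0,a_1]$ be the law of $1/U$, where $U$ has the arcsine law on $[1/a_1,1/a_0]$. We need an averaged form of the Bernstein–Walsh inequality.

**Lemma 2.3.** *Let $F(s)=p(s)/\prod_{j=1}^n(1-c_js)$, where $\deg p\le n$ and $0\le c_j<1/a_1$. For $s\sim\mathcal H[a_0,a_1]$,*

$$\log|F(0)|\le\mathbb E\log|F(s)|+\sum_{j=1}^n\operatorname{arccosh}\Big(1+\frac{2a_0(1-a_1c_j)}{a_1-a_0}\Big).$$

*Proof.* We may assume $F(0)\ne0$. Then $F(1/U)=F(0)\prod_j\frac{U-z_j}{U-c_j}$ for some $z_j\in\mathbb C$. The arcsine law on an interval of length $w$ satisfies $\mathbb E\log|U-z|\ge\log(w/4)$ for all $z\in\mathbb C$. For real $z$ at distance $d$ from the interval, this expectation equals $\log(w/4)+\operatorname{arccosh}(1+2d/w)$. Apply these two classical facts to $z_j$ and $c_j$ respectively. □

We also use $\operatorname{arccosh}(1+2y)\le2\sqrt y$ and $\operatorname{arccosh}y\le\log(2y)$.

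## 3 Approximate PCP and PCR in the Query Model

### 3.1 Notions of Approximation

Our algorithms meet the gap-free requirements of [1].

**Definition 3.1.** *A vector $\xi$ is a $(\gamma,\varepsilon)$-approximate PCP of $\chi$ if*

1. $\|\mathbf P_{(1+\gamma)\lambda}(\xi-\chi)\|\le\varepsilon\|\chi\|$;
2. $\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})\xi\|\le\varepsilon\|\chi\|$;
3. $|\langle\nu,\xi-\chi\rangle|\le|\langle\nu,\chi\rangle|+\varepsilon\|\chi\|$ *for each unit eigenvector $\nu$ with eigenvalue in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$.*

*A vector $x$ is a $(\gamma,\varepsilon)$-approximate PCR of $b$ if, with $x^*=\mathbf H^\dagger\mathbf P_{(1+\gamma)\lambda}\mathbf A^\top b$,*
$$\|(\mathbf I-\mathbf P_{(1-\gamma)\lambda})x\|\le\varepsilon\|b\|\quad\text{and}\quad\|\mathbf Ax-b\|\le\|\mathbf Ax^*-b\|+\varepsilon\|b\| .$$

Our lower bounds hold for an easier problem. Call $\mathbf A$ *gapped* if $\|\mathbf A\|_2\le1$ and $\mathbf H$ has no eigenvalue in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$.

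**Definition 3.2.** *An $(N,M)$-algorithm accesses $\mathbf A$ through at most $N$ calls of a $\delta$-solver and at most $M$ products with $\mathbf A$ or $\mathbf A^\top$. It may be randomized, and may choose all vectors and ridge parameters adaptively.*

*It solves PCP if, for every gapped $\mathbf A$ of any dimension, every $\delta$-solver and every $\chi$, its output satisfies $\|\xi-\mathbf P_\lambda\chi\|\le\varepsilon\|\chi\|$ with probability at least $2/3$. It solves PCR if it likewise returns a $(\gamma,\varepsilon)$-approximate PCR.*

A *query* is a solver call or a product.

### 3.2 Reduction from Algorithms to Programs

In this subsection, Section 4 and Appendices A and B, we divide $\mathbf A$ by $\sqrt\lambda$. The threshold becomes $1$ and the norm constraint becomes $\|\mathbf H\|_2\le1/\lambda$. We write $\mathbf P$ for the target projection.

An $(N,M)$-*program* is a recurrence with fixed real coefficients,

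$$w_0=\chi,\qquad w_t=\mathbf B_t\sum_{s<t}c_{ts}w_s\quad(1\le t\le N+M),\qquad \mathrm{out}=\sum_sc_sw_s .$$

Here $M$ of the symbols $\mathbf B_t$ stand for $\mathbf A$ or $\mathbf A^\top$. The other $N$ stand for solver matrices $\mathbf R_{\mu_t}$, with fixed $\mu_t>0$.

A *test family* is a bounded random tuple $(\mathbf A,\mathbf D,\mathbf Z,\chi)$ of three $n\times n$ matrices and a unit vector, such that:

- $\mathbf A$ is gapped;
- $\mathbf D$ and $\mathbf Z$ are diagonal, and the nonzero entries of $\mathbf D$ are bounded below by a positive constant;
- $\mathbf R_\mu=\mathbf Z(\mathbf D+\mu\mathbf I)^{-1}$ is a $\delta$-solver for $\mathbf A$.

**Lemma 3.3** (algorithm-to-program)**.** *If an $(N,M)$-algorithm solves PCP, then for every test family some $(N,M)$-program satisfies $\mathbb E\|\mathrm{out}-\mathbf P\chi\|^2\le4\varepsilon^2$.*

The lemma preserves the exact number of queries of each kind, which our determinant argument needs. We prove it in Appendix A.

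## 4 Our Lower Bounds

### 4.1 The Cost of Degree

**Lemma 4.1.** *Let $\gamma,\varepsilon\le1/16$ and $\lambda\le1/8$. If an $(N,M)$-algorithm solves PCP, then*
$$N+2\sqrt\lambda\,M\ge\frac1{3\gamma}\log\frac1{16\varepsilon}.$$

*Proof.* Draw $s\sim\mathcal H[\gamma^2,(1-2\lambda)^2]$. With two independent uniform signs, set $x=\pm\sqrt s$, $h=\frac{1+x}{1-x}$ and $\mathbf A=\pm\sqrt h$. Then $|h-1|>\gamma$ and $h\le1/\lambda$. Taking $\mathbf D=h$ and $\mathbf Z=\chi=1$ gives a test family with $n=1$.

Take the program of Lemma 3.3 and average its output over the sign of $\mathbf A$. This does not increase the mean squared error. The result is a polynomial in $h$ of degree at most $N+M$, divided by $\prod_t(h+\mu_t)$. In the variable $x$ it equals

$$r(x)=\frac{p(x)}{(1-x)^M\prod_t(1-c_tx)},\qquad \deg p\le N+M,\quad c_t=\frac{\mu_t-1}{\mu_t+1}\in(-1,1).$$

Both $\mathbb E|r(-\sqrt s)|^2$ and $\mathbb E|1-r(\sqrt s)|^2$ are at most $8\varepsilon^2$.

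Consider $r(x)r(-x)$ and $(1-r(x))(1-r(-x))$ as rational functions of $s=x^2$. One of them, call it $F$, has $F(0)\ge1/4$. By Cauchy–Schwarz, $\mathbb E|F(s)|\le\sqrt8\varepsilon(1+\sqrt8\varepsilon)\le4\varepsilon$.

The denominator of $F$ is $(1-s)^M\prod_t(1-c_t^2s)$. In Lemma 2.3 we have $a_1-a_0\ge1/2$ and $1-a_1\le4\lambda$. Together with Jensen's inequality, that lemma gives $\log\frac14\le\log(4\varepsilon)+3\gamma N+6\gamma\sqrt\lambda M$. □

### 4.2 The Cost of Precision

Let $\varepsilon_0$ be a sufficiently small absolute constant, and put $\kappa=\varepsilon^{1/8}$. In this subsection we assume

$$\varepsilon\le\varepsilon_0,\qquad L^{-2}\le\gamma\le\tfrac1{16},\qquad\delta\ge10\kappa,\qquad1\le M\le\frac{\varepsilon}{2\sqrt\lambda}.\tag{4.1}$$

**Theorem 4.2.** *Under (4.1), every $(N,M)$-algorithm that solves PCP has $N=\Omega\big(L^2\log(1/\gamma)/\log(1/\delta)\big)$.*

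**The Hard Family.** Define

$$\ell=\frac L{8\pi^2},\qquad k=1+\Big\lfloor\ell\log\frac1{4\gamma}\Big\rfloor,\qquad x_j=2\gamma e^{(j-1)/\ell}\in[2\gamma,\tfrac12]\quad(1\le j\le k).$$

Let $\mathbf\Lambda=\operatorname{diag}(1+x_1,\dots,1+x_k,1-x_1,\dots,1-x_k)$. We work in $\mathbb R^{2k+2}$, and call the last two basis vectors $v$ and $v'$. Let $u$ have entries $u_j=u_{k+j}=\kappa\sqrt{x_j/(2\ell)}$ for $j\le k$, and zeros elsewhere. Since $\sum_jx_j\le\ell$, we have $\|u\|\le\kappa$. For real $\sigma$ and $\rho$, set

$$\mathbf A_\sigma=(\mathbf\Lambda^{1/2}\oplus0\oplus0)+v'(u+\sigma v)^\top,\qquad\mathbf D=\mathbf\Lambda\oplus\sigma^2\oplus0,\qquad\mathbf Z=\mathbf I\oplus\rho\oplus1 .$$

The extra data point is $u+\sigma v$, and the solver misjudges its private feature $v$ by the factor $\rho$. We draw the parameters as follows.

- With probability $1/2$, take $(\sigma,\rho)=(0,1)$.
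- Otherwise, independently draw $\sigma^2\sim\mathcal H[\varepsilon^{-2},(1+M^2)\varepsilon^{-2}]$, a uniform sign for $\sigma$, and $\rho\sim\mathcal H[1-\frac\delta2,1+\frac\delta2]$.

Independently, $\chi$ is uniform among the basis vectors with indices $k+1,\dots,2k$.

The *corner* of a matrix is its block with rows $1,\dots,k$ and columns $k+1,\dots,2k$. The proof of Theorem 4.2 uses two lemmas about corners. The first is a perturbation calculation, which we defer to Appendix B.

**Lemma 4.3.** *The above is a test family. For $\sigma=0$, all singular values of the corner of $\mathbf P$ are at least $\kappa^3/2$. For $|\sigma|\ge1/\varepsilon$, all of them are at most $\varepsilon$.*

Fix a program. For any real $\sigma,\rho$, its output is $\mathbf O\chi$ for some matrix $\mathbf O$. Let $\mathbf C(\sigma,\rho)$ be the corner of $\mathbf O$, and let $\Delta(\sigma,\rho)=\det\mathbf C(\sigma,\rho)$. Expanding the determinant suggests degree $kN$ in $\rho$. The key point is that the factor $k$ is absent.

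**Lemma 4.4.**

1. *For fixed $\sigma$, $\Delta(\sigma,\rho)$ is a polynomial in $\rho$ of degree at most $N$.*
2. *$\Delta(\sigma,0)$ is a polynomial in $\sigma$ of degree at most $M$.*
3. *$\Delta(0,\rho)$ does not depend on $\rho$.*

*Proof.* Each $\mathbf B_t$ is a constant matrix plus $\tau_t$ times a constant matrix of rank one. Here $\tau_t=\sigma$ for a product, and $\tau_t=\rho/(\sigma^2+\mu_t)$ for a solver call.

Regard the $\tau_t$ as independent variables. Step $t$ is executed once, so $\mathbf O=\mathbf O'+\mathbf X\mathbf B_t\mathbf Y$, where $\mathbf O',\mathbf X,\mathbf Y$ do not depend on $\tau_t$. Thus $\tau_t$ enters $\mathbf C$ through an update of rank at most one, and $\det\mathbf C$ is affine in each $\tau_t$. This proves the first two claims.

When $\sigma=0$, every $\mathbf B_t$ preserves $v^\perp$ and acts on it independently of $\rho$. The inputs that define the corner lie in $v^\perp$, which proves the third claim. □

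*Proof of Theorem 4.2.* Take the program of Lemma 3.3. On each of the two branches of the family, its mean squared error is at most $8\varepsilon^2$.

On the first branch, $\mathbf C(0,1)$ is therefore within $\sqrt{8k}\,\varepsilon$ of the corner of $\mathbf P$ in Frobenius norm. Since $k=O(L\log L)$, its singular values are at least $\kappa^3/2-\sqrt{8k}\,\varepsilon\ge\sqrt\varepsilon$. Hence

$$\log|\Delta(0,0)|=\log|\Delta(0,1)|\ge-kL/2.\tag{4.2}$$

All remaining expectations are over the second branch. There, $\frac1k\mathbb E\|\mathbf C\|_F^2\le(\sqrt8+1)^2\varepsilon^2\le16\varepsilon^2$. Using $|\det\mathbf C|\le(\|\mathbf C\|_F^2/k)^{k/2}$ and Jensen's inequality,

$$\mathbb E\log|\Delta(\sigma,\rho)|\le k\log(4\varepsilon).\tag{4.3}$$

We connect (4.2) and (4.3) by applying Lemma 2.3 twice, with all $c_j=0$. For fixed $\sigma$, applying it in $\rho$ gives

$$\log|\Delta(\sigma,0)|\le\mathbb E_\rho\log|\Delta(\sigma,\rho)|+N\operatorname{arccosh}(2/\delta).$$

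Next, $\Delta(\sigma,0)\Delta(-\sigma,0)$ is a polynomial in $\sigma^2$ of degree at most $M$. So

$$2\log|\Delta(0,0)|\le2\,\mathbb E\log|\Delta(\sigma,0)|+M\operatorname{arccosh}(1+2/M^2),$$

and the last term is at most $2$. Combining the four inequalities,

$$N\log(4/\delta)\ge k(L/2-\log4)-1\ge kL/4 .$$

Finally, $k\ge\frac\ell2\log(1/\gamma)$ and $\log(4/\delta)\le3\log(1/\delta)$. □

## 5 Our Resolvent Approximation of $\operatorname{sgn}(x)$

We turn to the algorithm. Let

$$\phi_t(x)=\frac{tx}{x^2+t^2}=-\operatorname{Im}\frac1{1+\mathrm ix/t},\qquad\text{so that}\qquad\operatorname{sgn}(x)=\frac2\pi\int_0^\infty\phi_t(x)\frac{dt}t\quad(x\ne0).$$

Small values of $t$ are expensive, so we extrapolate them from larger ones. Given $\alpha\in(0,1/2]$, put $p=\lceil\log_{3/2}(2/\varepsilon)\rceil$ and $t_j=\alpha\sqrt{1+j/p}$ for $1\le j\le p$. Let $\mathcal L_j$ be the Lagrange basis polynomials for the nodes $t_j^2$. Define

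$$g(x)=\frac2\pi\Big(\sum_{j=1}^p\omega_j\phi_{t_j}(x)+\int_\alpha^{2/\varepsilon}\phi_t(x)\frac{dt}t\Big),\qquad\omega_j=\frac1{t_j}\int_0^\alpha\mathcal L_j(t^2)\,dt.\tag{5.1}$$

**Lemma 5.1.** *The function $g$ is odd, takes values in $[0,1]$ on $[0,1]$, and is at least $1-\varepsilon$ on $[\alpha,1]$. Moreover, $\sum_j|\omega_j|\le(4e)^p$.*

*Proof.* Fix $x>0$. The polynomial $1-(x^2+s)\sum_j\mathcal L_j(s)/(x^2+t_j^2)$ has degree at most $p$ in $s$. It vanishes at the nodes and equals $1$ at $s=-x^2$. Therefore

$$1-g(x)=\frac2\pi\int_0^\alpha\frac x{x^2+t^2}\prod_{j=1}^p\frac{t_j^2-t^2}{t_j^2+x^2}\,dt+\frac2\pi\int_{2/\varepsilon}^\infty\frac{x\,dt}{x^2+t^2}.$$

Every factor of the product lies in $[0,1]$, so $1-g(x)\in[0,1]$. For $x\in[\alpha,1]$ every factor is at most $2/3$, so each of the two terms is at most $\varepsilon/2$.

For $s\in[0,\alpha^2]$ we have $|\mathcal L_j(s)|\le\frac{(2p)^{p-1}}{(j-1)!(p-j)!}$. These bounds sum to $\frac{(4p)^{p-1}}{(p-1)!}\le(4e)^p$. □

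## 6 Stable Computation of Resolvents with a Crude Solver

### 6.1 A Recurrence with Filtered Errors

Fix $\tau\in(0,1/2]$ and an integer $m\ge1$, and put $r=1-\tau$. Our filter is

$$B(\zeta)=\Big(\frac{1-\zeta/r}{1-r\zeta}\Big)^m=\sum_{j\ge0}\beta_j\zeta^j .$$

It has $\beta_0=1$, a zero of order $m$ at $r$, and modulus $r^{-m}$ on the unit circle.

**Algorithm 1** $\mathtt{Trajectory}(\chi,\tau,m)$

1. $n\leftarrow\lceil m/\tau\rceil$, $\ \eta\leftarrow r^m/13$, $\ x_{-1}\leftarrow0$, $\ \hat u_0\leftarrow\chi$.
2. **for** $k\leftarrow0$ **to** $n-1$:
   - $q_k\leftarrow\hat u_k-\frac{\mathrm i}4(\mathbf K-2\mathbf I)x_{k-1}-\mathbf Kx_{k-1}+\sum_{j=1}^k\beta_j\hat e_{k-j}$
   - $y_k\leftarrow\mathtt{Solve}_\eta(q_k)$
   - $\hat e_k\leftarrow\mathbf Ky_k-q_k$  ◇ *the residual of this solve*
   - $x_k\leftarrow x_{k-1}+y_k$
   - $\hat u_{k+1}\leftarrow\hat u_k-\frac{\mathrm i}4(\mathbf K-2\mathbf I)x_k$
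3. **return** $x_0,\dots,x_{n-1}$.

For $t>0$, let $\theta=\theta(t)\in(0,1)$ solve $t=4\theta/(1-\theta^2)$. From the trajectory we form

$$z_t=-\operatorname{Im}\frac{2\theta\sum_{k<n}(1-\theta)^kx_k-\mathrm it\chi}{1-\mathrm it}.\tag{6.1}$$

**Theorem 6.1** (filtered recurrence)**.** *Algorithm 1 makes $O\big(\frac m\tau+\frac{m^2}{\log(1/\delta)}\big)$ queries. For every $t$ with $\theta(t)\in[\tau,2\tau]$,*
$$\|z_t-\phi_t(\mathbf S)\chi\|\le11\cdot2^{-m}\|\chi\|.$$

*Remark* 6.2. When $m\le1/\tau$, the tolerance $\eta$ is at least $1/52$. Every solve may then have constant relative error, while every $z_t$ has error $O(2^{-m})$.

### 6.2 Stability and Accuracy

For the analysis, let the loop run forever. Put $w=\mathbf K^{-1}\chi$, $u_k=\mathbf K^{-1}\hat u_k$, $e_k=\mathbf K^{-1}\hat e_k$ and $f_k=\sum_{j=0}^k\beta_je_{k-j}$. The algorithm becomes

$$u_0=w,\qquad x_k=u_k-\tfrac{\mathrm i}4\mathbf Sx_{k-1}+f_k,\qquad u_{k+1}=u_k-\tfrac{\mathrm i}4\mathbf Sx_k.\tag{6.2}$$

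In the $\mathbf K$-inner product, $\mathbf S$ is self-adjoint and has norm at most $1$.

**Lemma 6.3.** *We have $\|x_k\|_{\mathbf K}\le5\|w\|_{\mathbf K}$ for all $k$, and $\big(\sum_k\|e_k\|_{\mathbf K}^2\big)^{1/2}\le\frac12r^m\|w\|_{\mathbf K}$.*

*Proof.* Fix $T\ge1$. For a sequence $a$, write $[a]=\big(\sum_{0\le k<T}\|a_k\|^2_{\mathbf K}\big)^{1/2}$.

The solver guarantees $\|e_k\|_{\mathbf K}\le\eta\|y_k-e_k\|_{\mathbf K}$, so $[e]\le r^m[y]/12$. Parseval's identity, applied to $e_0,\dots,e_{T-1}$ padded with zeros, gives $[f]\le r^{-m}[e]\le[y]/12$.

Let $d_k=x_k-u_k$ and $s_k=x_k-u_{k+1}$, so that $s_{-1}=-w$. For $k\ge0$,

$$y_k=d_k-s_{k-1},\qquad s_k=f_k+\tfrac{\mathrm i}4\mathbf Sy_k .$$

The second identity gives $[s]\le[y]/3$.

By (6.2), $\operatorname{Re}\langle x_k,u_{k+1}-u_k\rangle_{\mathbf K}=0$. Hence $\|u_{k+1}\|_{\mathbf K}^2-\|u_k\|_{\mathbf K}^2=\|s_k\|_{\mathbf K}^2-\|d_k\|_{\mathbf K}^2$, and summing yields

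$$\|u_T\|_{\mathbf K}^2+[d]^2=\|w\|_{\mathbf K}^2+[s]^2.$$

It follows that

$$[y]\le[d]+\|w\|_{\mathbf K}+[s]\le2\|w\|_{\mathbf K}+2[s]\le2\|w\|_{\mathbf K}+\tfrac23[y].$$

So $[y]\le6\|w\|_{\mathbf K}$, which gives the bound on $[e]$. Also $[s]\le2\|w\|_{\mathbf K}$ and $\|u_T\|_{\mathbf K}\le\sqrt5\|w\|_{\mathbf K}$. The bound on $x_{T-1}=u_T+s_{T-1}$ follows. □

*Proof of Theorem 6.1.* Since $\log(1/\eta)\le\log13+2m\tau$, Fact 2.2 gives the query count.

Let $\zeta=1-\theta$, and let $X,U,E$ be the sums $\sum_k\zeta^kx_k$, $\sum_k\zeta^ku_k$ and $\sum_k\zeta^ke_k$. They converge because the three sequences are bounded. From (6.2),

$$\theta U=w-\tfrac{\mathrm i}4\zeta\mathbf SX,\qquad X=U-\tfrac{\mathrm i}4\zeta\mathbf SX+B(\zeta)E .$$

Eliminate $U$ and use $\zeta(1+\theta)/4=\theta/t$. This gives

$$\theta X=\mathbf F\big(w+\theta B(\zeta)E\big),\qquad\mathbf F=(\mathbf I+\mathrm i\mathbf S/t)^{-1},$$

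where $\mathbf F$ is a contraction in the $\mathbf K$-norm. For $\theta\in[\tau,2\tau]$,

$$|B(\zeta)|=r^{-m}\Big(\frac{\theta-\tau}{\theta+\tau-\theta\tau}\Big)^m\le r^{-m}2^{-m}.$$

By Cauchy–Schwarz and Lemma 6.3,
$$\theta\|E\|_{\mathbf K}\le\frac{\theta}{\sqrt{1-\zeta^2}}\cdot\frac{r^m}2\|w\|_{\mathbf K}\le\frac{r^m}2\|w\|_{\mathbf K}.$$
Dropping the terms $k\ge n$ changes $\theta X$ by at most $5\zeta^n\|w\|_{\mathbf K}\le5e^{-m}\|w\|_{\mathbf K}$. Since $\mathbf K\succeq\mathbf I$ and $\|w\|_{\mathbf K}\le\|\chi\|$, we obtain

$$\Big\|\theta\sum_{k<n}\zeta^kx_k-\mathbf Fw\Big\|\le5.5\cdot2^{-m}\|\chi\|.$$

Finally, $2w=(\mathbf I-\mathbf S)\chi$ and $\mathbf{SF}=-\mathrm it(\mathbf I-\mathbf F)$. These imply $\mathbf F\chi=(2\mathbf Fw-\mathrm it\chi)/(1-\mathrm it)$. Compare this with (6.1), using $\phi_t(\mathbf S)\chi=-\operatorname{Im}\mathbf F\chi$. □

## 7 Algorithms and Main Theorems for PCP and PCR

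### 7.1 Our Pseudocode

We run one trajectory for each dyadic range of $\theta$.

**Algorithm 2** $\mathtt{FilteredPCP}(\chi,\gamma,\varepsilon)$

1. $\alpha\leftarrow\gamma/3$ and $J\leftarrow\lceil\log_2(5/\alpha)\rceil$. Take $p$ from Section 5.
2. $m_0\leftarrow\big\lceil\log_2\big(\frac{22}\varepsilon((4e)^p+1+\log\frac2\varepsilon)\big)\big\rceil$.  ◇ $m_0=O(L)$
3. **for** $j\leftarrow1$ **to** $J$: run $\mathtt{Trajectory}(\chi,2^{-j},m_0+J-j)$. Use it to define $z_t$ whenever $\theta(t)\in[2^{-j},2^{1-j})$.
4. **return** $\xi=\frac12\chi+\frac1\pi\big(\sum_{j=1}^p\omega_jz_{t_j}+\int_\alpha^{2/\varepsilon}z_t\frac{dt}t\big)$.

The last line needs no queries. It combines $\chi$ with the real and imaginary parts of the iterates, using scalar coefficients that do not depend on the data.

### 7.2 Our Main Theorems

**Theorem 7.1** (upper bound, gap-free)**.** *For every $\mathbf A$ with $\|\mathbf A\|_2\le1$, every $\lambda\in(0,1)$ and every $\delta$-solver:*

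- *Algorithm 2 returns a $(\gamma,\varepsilon)$-approximate PCP using $O(\mathsf Q(\gamma,\varepsilon,\delta))$ queries.*
- *A $(\gamma,\varepsilon)$-approximate PCR can be computed using $O(\mathsf Q(\gamma,\varepsilon\lambda,\delta))$ queries.*

*Both algorithms are deterministic and use only the ridge parameter $\lambda$.*

**Theorem 7.2** (lower bound, with eigengap)**.** *There are absolute constants $c,\varepsilon_1>0$ such that the following holds. Let $\gamma\le1/16$, $\varepsilon\le\varepsilon_1$, $\delta\le1/2$ and $\mathsf Q=\mathsf Q(\gamma,\varepsilon,\delta)$. Consider any $(N,M)$-algorithm.*

1. *If it solves PCP and $1\le M\le\varepsilon/(2\sqrt\lambda)$, then $N\ge c\mathsf Q$.*
2. *If it solves PCP and $\lambda\le\varepsilon^3$, then $N+M\ge c\mathsf Q$.*
3. *If it solves PCR and $\lambda=\varepsilon^{1/4}$, then $N+M\ge c\mathsf Q$.*

Parts 2 and 3 match Theorem 7.1. Part 1 shows that the solver calls themselves are needed, even when very many products are free. Both theorems are proved in Appendix C.

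*Remark* 7.3. These are bounds on queries in unrestricted dimension. The filter $B$ is a cascade of $m$ first-order filters, so each step of Algorithm 1 also takes $O(m)$ vector operations. We do not analyze floating-point rounding or report experiments.

## 8 Conclusion

We have shown the following about the reduction of Allen-Zhu and Li.

- For constant $\gamma$, its total cost of $\log^2(1/\varepsilon)$ crude solves cannot be improved.
- For small $\gamma$, its precision overhead and its factors of $\log(1/\gamma)$ can all be removed from the leading term.
- In general, the optimal cost is the polynomial degree of the sign function, plus one accurate solve for each unit of its rational degree.

# Appendix

## A Proof of Lemma 3.3

**Step I: a finite family.** We first find a finitely supported law on the test family, with expectation $\mathbb E'$, such that every $(N,M)$-program satisfies

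$$\mathbb E\|\mathrm{out}-\mathbf P\chi\|^2\le2\,\mathbb E'\|\mathrm{out}-\mathbf P\chi\|^2.\tag{A.1}$$

For a program, let $q=\prod_t\det(\mathbf D+\mu_t\mathbf I)$, the product being over its solver steps. Then $q^2\|\mathrm{out}-\mathbf P\chi\|^2$ is a polynomial in the entries of $\mathbf A,\mathbf D,\mathbf Z,\chi,\mathbf P$, with degree bounded in terms of $n,N,M$. So these random variables, over all programs, lie in one finite-dimensional space $\mathcal V$ of bounded functions. We include the constants in $\mathcal V$.

Partition the family into finitely many cells, so that on each cell every entry of $\mathbf D$ either vanishes or varies by a factor of at most $2^{1/(2nN+1)}$. Then $q^2$ varies by a factor of at most $2$ on each cell, whatever the $\mu_t$ are.

The mean of a bounded random vector is a finite convex combination of its values (the Carathéodory–Richter theorem). Hence on each cell we can replace the law by a finitely supported measure with the same integrals on $\mathcal V$. This gives (A.1).

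**Step II: a random rotation.** Let $\mathbf A^\circ,\mathbf R^\circ_\mu,\mathbf P^\circ$ be the direct sums over the finite support, and let $n'$ be their dimension. Let $\chi^\circ$ be the direct sum of the vectors $\chi$, each scaled by the square root of its probability. It is a unit vector.

Put $T=N+M+1$ and $n''=10n'T$. Let these matrices act by left multiplication on $\mathbb R^{n'\times n''}$, with the Frobenius inner product. Let $a\in\mathbb R^{n''}$ be a fixed unit vector, and let $\mathbf U$ be a Haar-random orthogonal map of $\mathbb R^{n'\times n''}$.

Run the algorithm on the matrix $\mathbf U\mathbf A^\circ\mathbf U^\top$, the solver $\mathbf U\mathbf R_\mu^\circ\mathbf U^\top$ and the input $\mathbf U(\chi^\circ a^\top)$. This is a valid instance. Pad the algorithm to exactly $N$ calls and $M$ products. Write $q_1,\dots,q_{T-1}$ for its query vectors and $q_T$ for its output. Let $W_t$ be the span of the input and the first $t$ queries and responses.

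We claim that, on an enlarged probability space, there are independent standard Gaussian matrices $G_1,\dots,G_T$ with

$$\mathbf U^\top q_t\in\mathbf U^\top W_{t-1}+\mathbb R\,G_t.\tag{A.2}$$

Condition on the algorithm's random seed, the history before $q_t$, the restriction of $\mathbf U^\top$ to $W_{t-1}$, and $G_1,\dots,G_{t-1}$. Inductively, $\mathbf U^\top$ is then a uniform isometry from $W_{t-1}^\perp$ to $(\mathbf U^\top W_{t-1})^\perp$.

If $q_t\in W_{t-1}$, draw $G_t$ afresh. Otherwise, the component of $\mathbf U^\top q_t$ in $(\mathbf U^\top W_{t-1})^\perp$ has a uniform direction. Give this direction an independent chi-distributed length, and add an independent standard Gaussian in $\mathbf U^\top W_{t-1}$. The result $G_t$ is conditionally standard Gaussian and satisfies (A.2).

The step reveals only $\mathbf U^\top q_t$, and then the image under $\mathbf U$ of one known vector. So $\mathbf U^\top$ remains uniform on $W_t^\perp$, which completes the induction.

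**Step III: removing the Gaussians.** The rows of $G_1,\dots,G_T$ span a uniformly random subspace of $\mathbb R^{n''}$ of dimension $n''/10$. Let $a'$ be the projection of $a$ onto its orthogonal complement. By Markov's inequality, $\|a'\|^2\ge1/2$ with probability at least $4/5$. Fix an outcome where this holds and the algorithm succeeds.

The map $\Phi(X)=Xa'/\|a'\|^2$ has norm at most $\sqrt2$ and commutes with left multiplication. It sends each $G_t$ to $0$, and sends $\chi^\circ a^\top$ to $\chi^\circ$.

Let $w_0=\chi^\circ$, and let $w_t$ be the image of the $t$-th response under $\Phi\mathbf U^\top$. By (A.2) and induction, $\Phi\mathbf U^\top q_t\in\operatorname{span}(w_0,\dots,w_{t-1})$. Moreover, $w_t$ is obtained by applying $\mathbf A^\circ$, $\mathbf A^{\circ\top}$ or some $\mathbf R^\circ_{\mu_t}$ to this vector.

The fixed outcome thus defines an $(N,M)$-program, whose output on $\chi^\circ$ is within $\sqrt2\varepsilon$ of $\mathbf P^\circ\chi^\circ$. In other words, $\mathbb E'\|\mathrm{out}-\mathbf P\chi\|^2\le2\varepsilon^2$. Now apply (A.1). □

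## B Proof of Lemma 4.3

By (4.1), $1/\gamma\le L^2$. So $\kappa/\gamma^2$ is as small as we wish once $\varepsilon_0$ is small. In particular, $\kappa^2\le\gamma/2$.

**Step I: the matrix is gapped.** We have $\mathbf H=(\mathbf\Lambda\oplus0\oplus0)+(u+\sigma v)(u+\sigma v)^\top$. Thus $\|\mathbf H\|_2\le2+\sigma^2\le4M^2/\varepsilon^2\le1/\lambda$.

For $z\notin\{0,\sigma^2\}$, eliminate the last two coordinates of $\mathbf H-z\mathbf I$. Viewing $u$ as a vector in $\mathbb R^{2k}$, the Schur complement is

$$\mathbf\Lambda-z\mathbf I+c(z)uu^\top,\qquad c(z)=\frac z{z-\sigma^2}.\tag{B.1}$$

For $z\in[1-\gamma,1+\gamma]$ we have $|c(z)|\le1$ and $\|(\mathbf\Lambda-z\mathbf I)^{-1}\|_2\le1/\gamma$. Since $\|u\|^2\le\gamma/2$, the matrix (B.1) is invertible. So $z$ is not an eigenvalue of $\mathbf H$.

**Step II: the solver is valid.** The matrix $\widehat{\mathbf A}=\mathbf A_\sigma-v'u^\top$ satisfies $\widehat{\mathbf A}^\top\widehat{\mathbf A}=\mathbf D$. Since $\mathbf\Lambda\succeq\frac12\mathbf I$, we have $|u^\top y|\le\sqrt2\kappa\|\widehat{\mathbf A}y\|$ for all $y$. Therefore

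$$(1-3\kappa)(\mathbf D+\mu\mathbf I)\preceq\mathbf H+\mu\mathbf I\preceq(1+3\kappa)(\mathbf D+\mu\mathbf I).$$

The eigenvalues of $\mathbf R_\mu(\mathbf H+\mu\mathbf I)$ thus lie between $(1-3\kappa)(1-\delta/2)$ and $(1+3\kappa)(1+\delta/2)$. As $\kappa\le\delta/10$, they lie in $[1-\delta,1+\delta]$. This matrix is self-adjoint in the $(\mathbf H+\mu\mathbf I)$-inner product, so $\mathbf R_\mu$ is a $\delta$-solver.

**Step III: the corner.** With $z=1+\mathrm it$, we have the principal-value formula
$$\mathbf P=\frac12\mathbf I+\frac1{2\pi}\int_{\mathbb R}(\mathbf H-z\mathbf I)^{-1}dt .$$
Put $\mathbf G=(\mathbf\Lambda-z\mathbf I)^{-1}$. It is diagonal, and $\|\mathbf G\|_2^2=1/(4\gamma^2+t^2)$. By (B.1) and the Sherman–Morrison formula, the corner of $\mathbf P$ equals the corner of

$$-\frac1{2\pi}\int_{\mathbb R}\frac{c(z)\,\mathbf Guu^\top\mathbf G}{1+c(z)\,u^\top\mathbf Gu}\,dt.\tag{B.2}$$

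Here $|c(z)|\le1$ and $|u^\top\mathbf Gu|\le1/4$.

If $|\sigma|\ge1/\varepsilon$, then $|c(z)|\le\min\{1,2\varepsilon^2|z|\}\le\varepsilon\sqrt{2|z|}$. The norm of (B.2) is then at most

$$\frac{\kappa^2\varepsilon}\pi\int_{\mathbb R}\frac{\sqrt{2|1+\mathrm it|}}{4\gamma^2+t^2}\,dt=O(\kappa^2\varepsilon/\gamma)\le\varepsilon .$$

If $\sigma=0$, then $c(z)=1$. Replacing the denominator in (B.2) by $1$ changes the result by at most $\frac{\kappa^4}\pi\int\|\mathbf G\|_2^3\,dt\le\kappa^4/\gamma^2\le\kappa^3/2$ in norm. The remaining corner has entries

$$\frac{u_iu_{k+j}}{2\pi}\int_{\mathbb R}\frac{dt}{(x_i-\mathrm it)(x_j+\mathrm it)}=\frac{u_iu_{k+j}}{x_i+x_j}=\frac{\kappa^2}{4\ell}\operatorname{sech}\frac{i-j}{2\ell}.$$

This is a symmetric Toeplitz matrix, so its eigenvalues are at least the minimum of its symbol. By Poisson summation, for $|\vartheta|\le\pi$,

$$\sum_{j\in\mathbb Z}\operatorname{sech}\Big(\frac j{2\ell}\Big)e^{\mathrm ij\vartheta}=2\pi\ell\sum_{j\in\mathbb Z}\operatorname{sech}\big(\pi\ell(\vartheta+2\pi j)\big)\ge2\pi\ell\,e^{-\pi^2\ell}=2\pi\ell\kappa .$$

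The eigenvalues are therefore at least $\kappa^3$. Subtracting the error $\kappa^3/2$ finishes the proof. □

## C Appendix for Section 7

### C.1 Proof of Theorem 7.1

**PCP.** We have $\theta(t)\ge\min\{t,1\}/5$ and $2^{-J}\le\alpha/5$. So every $t\ge\alpha$ is served by some trajectory $j$, and Theorem 6.1 gives

$$\|z_t-\phi_t(\mathbf S)\chi\|\le11\cdot2^{-m_0}2^{j-J}\|\chi\|\le22\cdot2^{-m_0}\frac{\alpha}{\min\{t,1\}}\|\chi\|.$$

Let $\Pi=(1+g)/2$. Sum these errors against the weights in (5.1). By Lemma 5.1 and the choice of $m_0$,

$$\|\xi-\Pi(\mathbf S)\chi\|\le\tfrac{22}\pi\,2^{-m_0}\big((4e)^p+1+\log\tfrac2\varepsilon\big)\|\chi\|\le\tfrac\varepsilon2\|\chi\|.\tag{C.1}$$

Eigenvalues of $\mathbf H$ that are at least $(1+\gamma)\lambda$ correspond to eigenvalues of $\mathbf S$ in $[\alpha,1]$, where $\Pi\ge1-\varepsilon/2$. Those at most $(1-\gamma)\lambda$ correspond to $[-1,-\alpha]$, where $\Pi\le\varepsilon/2$. Also $0\le\Pi\le1$ on $[-1,1]$. Together with (C.1), this gives the three properties in Definition 3.1.

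The number of queries is of order

$$\sum_{j=1}^J\Big(2^j(m_0+J-j)+\frac{(m_0+J-j)^2}{\log(1/\delta)}\Big)=O\Big(2^Jm_0+\frac{Jm_0^2+J^3}{\log(1/\delta)}\Big)=O(\mathsf Q),$$

because $J^3=O(2^J)$.

**PCR.** We use the series of Frostig *et al.* [8]. Let $m=\lceil\log_2(4/\varepsilon)\rceil$ and $\eta=\varepsilon\lambda/(8m^2)$. Compute

$$v_0=\mathtt{FilteredPCP}(\mathbf A^\top b,\gamma,\eta),\qquad v_k=\mathtt{Solve}_\eta(v_{k-1}),\qquad x=\lambda^{-1}\sum_{k=1}^mv_k .$$

This takes $O(\mathsf Q(\gamma,\varepsilon\lambda,\delta))$ queries.

Each solve satisfies $\|v_k-\mathbf K^{-1}v_{k-1}\|\le\eta\|v_{k-1}\|$. By (C.1) and induction,

$$\|v_k-\mathbf K^{-k}\Pi(\mathbf S)\mathbf A^\top b\|\le\big((1+\eta)^{k+1}-1\big)\|b\|\le4m\eta\|b\|.$$

So $x$ is within $\frac\varepsilon2\|b\|$ of $\bar x=\psi(\mathbf H)\mathbf A^\top b$, where

$$\psi(h)=\frac1\lambda\,\Pi\Big(\frac{h-\lambda}{h+\lambda}\Big)\sum_{k=1}^m\Big(1+\frac h\lambda\Big)^{-k}.$$

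For $h\le(1-\gamma)\lambda$ we have $0\le\psi(h)\le m\eta/\lambda\le\varepsilon/2$. This gives the first PCR condition.

Next, $h\psi(h)=\Pi\big(\frac{h-\lambda}{h+\lambda}\big)\big(1-(1+h/\lambda)^{-m}\big)$ always lies in $[0,1]$, and is at least $1-\varepsilon/2$ for $h\ge(1+\gamma)\lambda$. Expanding $b$ in left singular vectors gives $\|\mathbf A\bar x-b\|\le\|\mathbf Ax^*-b\|+\frac\varepsilon2\|b\|$. This gives the second condition. □

### C.2 Proof of Theorem 7.2

We first note that

$$\mathsf Q=O(L/\gamma)\quad\text{if }\gamma<L^{-2}\text{ or }\delta<10\varepsilon^{1/8}.\tag{C.2}$$

In the first case $L\log(1/\gamma)\le1/\gamma$. In the second case $L/\log(1/\delta)=O(1)$.

**Part 1.** Here $2\sqrt\lambda M\le\varepsilon$, so Lemma 4.1 gives $N=\Omega(L/\gamma)$. This suffices in the cases of (C.2). Otherwise (4.1) holds, and Theorem 4.2 supplies the second term of $\mathsf Q$.

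**Part 2.** Lemma 4.1 gives $N+M=\Omega(L/\gamma)$, which suffices in the cases of (C.2). Otherwise $\mathsf Q=O(L^3)$, so $\mathsf Q\le\frac12\varepsilon^{-1/2}\le\varepsilon/(2\sqrt\lambda)$. Then either $M\ge\mathsf Q$, or Part 1 applies with $\max\{M,1\}$ products.

**Part 3.** We reduce PCP to PCR. Let $x$ be an approximate PCR of $b$ for a gapped matrix, and put $x'=\mathbf P_\lambda x$. Then $\|x-x'\|\le\varepsilon\|b\|$. By Pythagoras,

$$\lambda\|x'-x^*\|^2\le\|\mathbf A(x'-x^*)\|^2=\|\mathbf Ax'-b\|^2-\|\mathbf Ax^*-b\|^2\le8\varepsilon\|b\|^2.$$

Hence $\|x-x^*\|=O(\sqrt{\varepsilon/\lambda})\|b\|$.

Given $\chi$, use Fact 2.2 to find $y$ with $\|(\mathbf H+\lambda\mathbf I)y-\chi\|\le\varepsilon\|\chi\|$; relative error $\varepsilon\sqrt{\lambda/2}$ suffices. Run the PCR algorithm on $b=\mathbf Ay$. Then $\|b\|\le\|\chi\|/\sqrt\lambda$ and $x^*=\mathbf P_\lambda y$, so

$$\|(\mathbf H+\lambda\mathbf I)x-\mathbf P_\lambda\chi\|=O(\sqrt\varepsilon/\lambda)\|\chi\|\le\varepsilon^{1/12}\|\chi\|.$$

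This solves PCP with error $\varepsilon^{1/12}$, using $O(1+L/\log(1/\delta))=O(\mathsf Q/L)$ additional queries. Since $\lambda=(\varepsilon^{1/12})^3$, Part 2 applies. As $\mathsf Q(\gamma,\varepsilon^{1/12},\delta)\ge\mathsf Q/144$, the claim follows after decreasing $c$ and $\varepsilon_1$. □
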